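\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Oh}{\widehat{O}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\CT}{C^{\mathrm{TBS}}}
\newcommand{\CP}{C^{\mathrm{PEIP}}}
\newcommand{\CTs}{C^{\mathrm{TBS}^*}}
\newcommand{\CPs}{C^{\mathrm{PEIP}^*}}
\newcommand{\CB}{C^{\mathcal{B}}}

\title{A Short Proof of the Asymptotic Optimality of\\ Inventory Projection in Dual-Sourcing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
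Moradi, Drent, Arts, and Drent proved that the optimality gap of the Projected Expedited Inventory Position (PEIP) policy in a periodic review dual-sourcing system decays exponentially in the regular lead time. Their proof combines an ergodic theorem for the order pipeline, a mean-square contraction, and a primal-dual theorem of Chen, Li, and Xie. We give a short proof that needs none of the three. The upper bound on the PEIP cost follows from a maximum principle for cumulative orders and an inequality for real sequences. The lower bound on the optimal cost follows by stopping the inventory balance backwards in time. We obtain the original explicit bound for every lead time, and also a faster exponential rate, assuming only that demand has a finite mean. We include a direct proof for the high service regime as well.

\medskip\noindent\emph{Key words:} dual-sourcing; inventory; projection policies; asymptotic optimality; optimal stopping
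\end{abstract}

\section{Introduction}

Many firms buy the same item from a cheap but slow regular supplier and from a fast but expensive expedited supplier \citep{allon}. The optimal policy is simple when the two lead times differ by one period \citep{fukuda}. For a larger difference $l$ it depends on every outstanding order \citep{whittemore}, so one looks for simple policies with performance guarantees.

Two such policies appear in this paper, and both expedite up to a fixed level. The Tailored Base-Surge (TBS) policy places the same regular order in every period. The Projected Expedited Inventory Position (PEIP) policy of \citet{moradi} chooses each regular order so that the expected expedited inventory position $l$ periods later meets a target. The main theorem of \citet[Theorem~2]{moradi} is an explicit bound on the optimality gap of the best PEIP policy that decays exponentially in $l$. It is Inequality~\eqref{eq:original} below.

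Their proof has three stages. The first shows that the $l$-dimensional PEIP state converges to a unique invariant law, using the Feller property, invariant couplings, and Wasserstein distances. The second compares stationary PEIP and TBS systems through a second-moment mixing estimate and a mean-square contraction. The third imports the exponential bound on the optimality gap of TBS from \citet{chen}, whose proof uses first-order conditions, infinite-horizon dual programs, and a transversality condition.

We give a different proof, which works with first moments and time averages. Its contributions are threefold:
\begin{enumerate}
\item We compare PEIP with TBS without a steady state or a contraction. Cumulative PEIP orders can drift away from those of TBS only at an exponentially small rate (Lemma~\ref{lem:drift}), and they can hardly oscillate without drifting (Lemma~\ref{lem:sequence}).
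\item We prove the TBS gap bound instead of citing it. Each stopping time gives an affine function that bounds the cost of every policy from below, up to a tail term, and the TBS cost is the upper envelope of these functions (Lemmas~\ref{lem:envelope} and~\ref{lem:policy}).
\item The bound we obtain implies that of \citet{moradi} for every $l\ge1$. It has a strictly better exponential rate and does not require a finite demand variance (Theorem~\ref{thm:main}).
\end{enumerate}

Section~\ref{sec:lit} reviews related work, and Sections~\ref{sec:model} and~\ref{sec:policy} set up the model and the policy. Section~\ref{sec:long} proves the main theorem. Section~\ref{sec:service} treats the high service regime, so that both optimality results of \citet{moradi} are covered, and Section~\ref{sec:conclusion} concludes.

\section{Positioning in the Literature}\label{sec:lit}

Projection policies originate with \citet{jaarsveld} in the lost sales model. That paper and \citet{moradi25} compare projection with a constant order through the relative value function of the latter. \citet{tong} report that a 2026 preprint of Yuan, Guan, and Jiang obtains an exponential rate in that model; we have not seen its proof. From \citet{moradi} we take the plan of comparing PEIP with the TBS policy that has the same mean overshoot. Proposition~\ref{prop:attain} is a version of the attainment property found there and in \citet{jaarsveld}. Our comparison of the two policies is different from theirs. Its algebraic step, Lemma~\ref{lem:sequence}, adapts the summation by parts behind the Enestr\"om--Kakeya theorem \citep{kakeya}.

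\citet{xin18} proved that TBS is asymptotically optimal, and the exponential rate is due to \citet{chen}. Proposition~\ref{prop:tbs} is the bound of \citet{chen} in the form quoted by \citet{moradi}. We claim only its short derivation, in which affine functions play the part of their dual solutions. Averaging over orders that were placed before the relevant demands is the central idea of \citet{xin16,xin18}. Lemma~\ref{lem:envelope} is the optimal stopping identity of \citet{darling} in inventory terms, and the line segment argument that replaces first-order conditions is in the spirit of \citet{minty}. Related devices appear in recent constant-factor guarantees. \citet{tong} select inventory balances by events that depend on later demand, and \citet{hu} uses an optimal stopping problem to analyze capped base-surge policies.

Section~\ref{sec:service} contains no new idea. It follows the single-supplier comparison of \citet{moradi}, skips their passage through the lost sales model, and reproves the required limit of \citet{huh}. Spreading a unit cost over a lead time goes back to \citet{jss07}, and the price $c^e/l$ that we use also appears in \citet{hu}.

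\section{Notation and Problem Formulation}\label{sec:model}

Demands $D_0,D_1,\dots$ are i.i.d.\ copies of a non-negative, non-constant random variable $D$ with finite mean $\mu$, and excess demand is backlogged. We write $\Db^k$ for the partial sums of a separate copy of the demand sequence. For any sequence, $X[s,t]=\sum_{i=s}^tX_i$, and empty sums are zero.

The lead times are integers $0\le l^e<l^r$, with $l=l^r-l^e$. An expedited unit costs $c^e>0$, and the regular price is normalized to zero. A policy $u$ chooses orders $Q^e_t,Q^r_t\ge0$ that are measurable with respect to $\F_t=\sigma(D_0,\dots,D_{t-1})$. The system starts empty, and orders with a negative index are zero. The expedited inventory position after ordering satisfies
\begin{equation}\label{eq:balance}
Y_0=Q^e_0,\qquad Y_t=Y_{t-1}-D_{t-1}+Q^r_{t-l}+Q^e_t .
\end{equation}
Period $t+l^e$ ends with net inventory $Y_t-D[t,t+l^e]$. With unit holding cost $h>0$ and backlog cost $p>0$, the expected inventory cost of that period is $\E[G(Y_t)]$, where
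\[
G(y)=\E\big[h(y-\Db^{l^e+1})^++p(\Db^{l^e+1}-y)^+\big].
\]
Let $C_t$ be the total ordering, holding, and backlog cost of period $t$. The cost-rate of $u$ is $C^u=\limsup_{T}\frac1T\sum_{t=1}^T\E[C_t]$, and $C^{u^*}=\inf_uC^u$.

For $\varphi<\mu$, define
\[
R_k=k\varphi-\Db^k,\qquad M=\max_{k\ge0}R_k,\qquad V(\varphi)=\E[M],\qquad \phi(z)=\E\big[e^{z(\varphi-D)}\big].
\]
The function $\phi$ is strictly convex, and $\phi(z)<1$ for small $z>0$ because $\phi'(0+)=\varphi-\mu<0$. Whenever $z>0$ and $\phi(z)<1$, the maximal inequality for the supermartingale $e^{zR_k}$ gives, as in \citet{kingman},
\begin{equation}\label{eq:tail}
\P\Big\{\sup_{k\ge n}R_k>x\Big\}\le\phi(z)^ne^{-zx},\qquad n\ge0,\ x\in\R .
\end{equation}
Thus $V(\cdot)$ is finite on $(-\infty,\mu)$. It is convex, hence continuous.

The TBS policy with regular order $\varphi\in[0,\mu)$ and expedited order-up-to level $S^e$ has cost-rate
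\begin{equation}\label{eq:tbs}
\CT(S^e,\varphi)=c^e(\mu-\varphi)+\E[G(S^e+M)].
\end{equation}
This function does not depend on $l$ and attains its minimum $\CTs$ on $\R\times[0,\mu)$; see \citet{jss15} and \citet[Section~2.1]{xin18}. We let $(S^{e*},\varphi^*)$ be any minimizer and write $\phi^*$ for $\phi$ at $\varphi=\varphi^*$.

\section{The Projected Expedited Inventory Position Policy}\label{sec:policy}

A PEIP policy has parameters $S^e\in\R$ and $V>0$. It expedites up to $S^e$, so the overshoot $O_t=Y_t-S^e$ satisfies
\begin{equation}\label{eq:lindley}
O_0=(-S^e)^+,\qquad O_t=(O_{t-1}+Q^r_{t-l}-D_{t-1})^+ .
\end{equation}
For $t\ge l$, call $\Oh_t=\E[O_t\mid\F_{t-l}]$ the projected overshoot. The regular order $Q^r_{t-l}$ is the smallest non-negative quantity that makes $\Oh_t\ge V$. As a function of that order, $\Oh_t$ is continuous, non-decreasing, and at least $Q^r_{t-l}-\mu$. So orders are at most $V+\mu$, and a positive order gives $\Oh_t=V$. The next proposition, proved in the appendix, shows that the target can be exceeded only during start-up.

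\begin{proposition}\label{prop:attain}
Under a PEIP policy, $\Oh_t\ge V$ for all $t\ge l$, and $\E[O_t]\to V$ as $t\to\infty$.
\end{proposition}

We write $\CP(S^e,V)$ for the cost-rate of this policy and $\CPs$ for its infimum over the parameters.

\section{Asymptotic Optimality for Long Regular Lead Times}\label{sec:long}

\subsection{Comparing PEIP with TBS}

Fix $l\ge1$, $S^e\in\R$, and $\varphi<\mu$ with $V(\varphi)>0$, that is, with $\P\{D<\varphi\}>0$. We run the PEIP policy with $V=V(\varphi)$. Let $A$ be the first index $k$ with $R_k=M$, and define
\[
b=\E\big[(1-D/\varphi)^+\big]\in(0,1],\qquad \varepsilon=\E[M;A>l].
\]
Integrating \eqref{eq:tail} over $x\ge0$ with $n=l+1$ gives
\begin{equation}\label{eq:eps}
\varepsilon\le\phi(z)^{l+1}/z\qquad\text{whenever $z>0$ and $\phi(z)<1$.}
\end{equation}

We study the cumulative excess of PEIP orders over TBS orders,
\[
B_t=Q^r[0,t-l]-t\varphi\quad(t\ge1),\qquad B_t=0\quad(t\le0).
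\]
For $t\ge l$, all $B_s$ with $s\le t$ are $\F_{t-l}$-measurable. With $R_{t,k}=k\varphi-D[t-k,t-1]$, unrolling \eqref{eq:lindley} gives
\begin{equation}\label{eq:max}
O_t=\max_{0\le k\le t}\big\{R_{t,k}+O_0\ind_{\{k=t\}}+B_t-B_{t-k}\big\}.
\end{equation}
The TBS overshoot $W_t$ is the same maximum without the terms $B_t-B_{t-k}$.

When $B$ reaches a record low, \eqref{eq:max} puts $O_t$ below $W_t$ on every demand path. The two overshoots have almost the same projection, so on average the record can be broken only by very little. The first lemma makes this precise.

\begin{lemma}\label{lem:drift}
$\limsup_{T\to\infty}|\E[B_T]|/T\le\varepsilon/b$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $x_t=(\min_{s<t}B_s-B_t)^+$ and $y_t=(B_t-\max_{s<t}B_s)^+$, so that $-x[1,T]\le B_T\le y[1,T]$. Orders are non-negative, so $x_t\le\varphi$.

For $t\ge l$, put $\Wh_t=\E[W_t\mid\F_{t-l}]$. Then $\Wh_t\ge\E[\max_{k\le l}R_k]\ge V-\varepsilon$. Also $\E[W_t]\to V$, because $W_t$ exceeds $\max_{k\le t}R_{t,k}$ by at most $(O_0+R_{t,t})^+$, whose mean vanishes by \eqref{eq:tail}.

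The variable $\chi_t=(1-D_{t-1}/\varphi)^+\in[0,1]$ has mean $b$, is independent of $\F_{t-l}$, and satisfies $W_t\ge\varphi\chi_t$. If $x_t>0$, then $B_t-B_{t-k}\le-x_t$ for all $k\ge1$. So \eqref{eq:max} gives $O_t\le(W_t-x_t)^+$, and
\[
W_t-O_t\ge\min\{W_t,x_t\}\ge\chi_tx_t .
\]
If $y_t>0$, then \eqref{eq:max} gives in the same way $O_t-W_t\ge y_t\ind_{\{W_t>0\}}\ge\chi_ty_t$. Conditioning on $\F_{t-l}$ and using $\Oh_t,\Wh_t\ge V-\varepsilon$, we obtain in all cases
\[
bx_t\le\Wh_t-(V-\varepsilon),\qquad by_t\le\Oh_t-(V-\varepsilon).
\]
The means of both right-hand sides tend to $\varepsilon$. Averaging over $t$ completes the proof.
\end{proof}

A small drift does not by itself prevent $B$ from oscillating. To exclude this we use an inequality for real sequences, which limits the cancellation in a sum of increments with decreasing weights.

\begin{lemma}\label{lem:sequence}
Let $\pi_1\ge\dots\ge\pi_l\ge0$ and $\alpha=\sum_{j=1}^lj\pi_j$. Let $(B_t)$ be any real sequence with $B_t=0$ for $t\le0$, and put $\eta_t=\sum_{j=1}^l\pi_j(B_t-B_{t-j})$. Then, for $1\le k\le l$ and $T\ge1$,
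\[
\alpha\sum_{t=1}^T|B_t-B_{t-k}|\le3l\sum_{t=1}^T|\eta_t| .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sequence}]
Put $X_t=B_t-B_{t-k}$ and $a_j=\pi_j+\dots+\pi_l$, so that $a_j\le l\pi_j$ and $\sum_ja_j=\alpha$. Summation by parts gives $\eta_t=\sum_ja_j(B_{t-j+1}-B_{t-j})$, and hence $\eta[t-k,t-1]=\sum_ja_jX_{t-j}$. By definition, $\eta_t-\eta_{t-k}=a_1X_t-\sum_j\pi_jX_{t-j}$. Together these identities give
\[
a_1X_t=\sum_{j=1}^l\Big(\pi_j-\frac{a_j}{l}\Big)X_{t-j}+\eta_t-\eta_{t-k}+\frac{\eta[t-k,t-1]}{l}.
\]
The coefficients $\pi_j-a_j/l$ are non-negative and sum to $a_1-\alpha/l$. Take absolute values and sum over $t\le T$. Since $X_t=\eta_t=0$ for $t\le0$,
\[
a_1\sum_{t=1}^T|X_t|\le\Big(a_1-\frac\alpha l\Big)\sum_{t=1}^T|X_t|+3\sum_{t=1}^T|\eta_t| .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:compare}
For every $l\ge1$ and $S^e\in\R$,
\[
\big|\CP(S^e,V(\varphi))-\CT(S^e,\varphi)\big|\le\big(c^e+20\,l\max\{h,p\}\big)\frac{\varepsilon}{b}.
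\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Let $\pi_k=\P\{A=k\}$. If $A=k+1$, then the walk with its first step deleted first attains its maximum at $k$. Hence $\pi_{k+1}\le\pi_k$, and $\pi_1>0$ because $V>0$. Define $\alpha>0$ and $\eta_t$ as in Lemma~\ref{lem:sequence}.

For $t\ge l$, continue the walk $R_{t,0},\dots,R_{t,l}$ indefinitely with fresh independent demands. Let $M_t$ be its maximum and $A_t$ the first index that attains it. The pair $(M_t,A_t)$ is distributed as $(M,A)$ and is independent of $\F_{t-l}$. Choose $k=A_t$ in \eqref{eq:max} if $A_t\le l$, and use $O_t\ge0$ otherwise. This gives
\begin{equation}\label{eq:tangent}
M_t-O_t\le M_t\ind_{\{A_t>l\}}-\sum_{k=1}^l\ind_{\{A_t=k\}}(B_t-B_{t-k}).
\end{equation}

We use \eqref{eq:tangent} twice. First, its conditional expectation given $\F_{t-l}$ reads $\eta_t\le\varepsilon+\Oh_t-V$, so $\limsup_t\E[\eta_t^+]\le\varepsilon$ by Proposition~\ref{prop:attain}. Now $|\eta_t|=2\eta_t^+-\eta_t$, and $\eta[1,T]=\sum_{k=1}^l\pi_kB[T-k+1,T]$ by telescoping. Lemma~\ref{lem:drift} therefore gives
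\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E|\eta_t|\le2\varepsilon+\frac{\alpha\varepsilon}{b}.
\]
Second, the positive part of \eqref{eq:tangent} gives $\E[(M_t-O_t)^+]\le\varepsilon+\sum_{k=1}^l\pi_k\E|B_t-B_{t-k}|$. By Lemma~\ref{lem:sequence} and $\sum_{k=1}^l\pi_k\le\min\{\alpha,1\}$, the upper time average of the right-hand side is at most $\varepsilon+3l(2\varepsilon+\varepsilon/b)\le10\,l\varepsilon/b$. Since $\E[M_t-O_t]\to0$,
\begin{equation}\label{eq:close}
\limsup_{T\to\infty}\frac1T\sum_{t=l}^T\E|O_t-M_t|\le\frac{20\,l\varepsilon}{b}.
\end{equation}

The function $G$ is Lipschitz with constant $\max\{h,p\}$. By \eqref{eq:close}, the average inventory cost is thus asymptotically within $20\,l\max\{h,p\}\varepsilon/b$ of $\E[G(S^e+M)]$. By \eqref{eq:balance},
\[
\E\big[Q^e[1,T]\big]=T(\mu-\varphi)-\E[B_T]+\E[O_T]-O_0 ,
\]
so by Lemma~\ref{lem:drift} the average ordering cost is asymptotically within $c^e\varepsilon/b$ of $c^e(\mu-\varphi)$.
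\end{proof}

\subsection{Comparing TBS with an Arbitrary Policy}

Let $H_k=\Db^{l^e+1+k}$ for $k\ge0$, so that
\begin{equation}\label{eq:G}
G(y)=p(\E[H_0]-y)+(h+p)\E[(y-H_0)^+].
\end{equation}
Let $\TC$ be the set of possibly infinite stopping times $\tau$ of $(H_k)$ with $\E[\tau+H_\tau;\tau<\infty]<\infty$. For $\tau\in\TC$, define the affine function
\[
L_\tau(m,r)=c^e(\mu-r)+p(\E[H_0]-m)+(h+p)\,\E[m+\tau r-H_\tau;\tau<\infty].
\]
Its arguments stand for a mean expedited inventory position and a mean regular order.

\begin{lemma}\label{lem:envelope}
Let $S\in\R$ and $\varphi\in[0,\mu)$. Then $L_\tau(S+V(\varphi),\varphi)\le\CT(S,\varphi)$ for every $\tau\in\TC$. Equality holds for $\tau(S,\varphi)=\inf\{k\ge0:S+k\varphi>H_k\}$, which belongs to $\TC$ and satisfies
\begin{equation}\label{eq:chernoff}
\P\{\tau(S,\varphi)=k\}\le e^{z[S-(l^e+1)\varphi]}\phi(z)^{l^e+1+k},\qquad z>0 .
\end{equation}
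\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Inequality \eqref{eq:chernoff} is the Chernoff bound for $\P\{S+k\varphi>H_k\}$. Together with $H_k<S+k\varphi$ on $\{\tau(S,\varphi)=k\}$, it shows that $\tau(S,\varphi)\in\TC$.

Let $N=\max_{k\ge0}(S+k\varphi-H_k)$, which is $S-H_0$ plus an independent copy of $M$. By \eqref{eq:tbs} and \eqref{eq:G}, the claimed inequality is
\[
\E[S+V(\varphi)+\tau\varphi-H_\tau;\tau<\infty]\le\E[N^+].
\]
On $\{\tau=j\}$, the maximum over $k\ge j$ is $S+j\varphi-H_j$ plus a copy of $M$ that is independent of $H_0,\dots,H_j$. So the left-hand side equals $\E[\max_{k\ge\tau}(S+k\varphi-H_k);\tau<\infty]$, which is at most $\E[N^+]$. For $\tau=\tau(S,\varphi)$ we have $\{\tau<\infty\}=\{N>0\}$, and on this event the maximum $N$ is not attained before $\tau$. This gives equality.
\end{proof}

\begin{lemma}\label{lem:policy}
For every policy $u$ with $C^u<\infty$, there are $m\in\R$ and $r\in[0,\mu]$ such that, for all $\tau\in\TC$,
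\[
C^u\ge L_\tau(m,r)-(h+p)\mu\,\E[(\tau-l)^+;\tau<\infty].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:policy}]
For $\delta\in(0,1)$, write $\langle X\rangle=(1-\delta)\sum_{t\ge0}\delta^t\E[X_t]$. For a non-negative sequence, the upper limit of these Abel means as $\delta\uparrow1$ is at most that of the Ces\`aro means. Hence
\begin{equation}\label{eq:abel}
\limsup_{\delta\uparrow1}\big(c^e\langle Q^e\rangle+\langle G(Y)\rangle\big)\le C^u .
\end{equation}
As $G(y)\ge\min\{h,p\}\,|y-\E[H_0]|$, both $\langle|Y|\rangle$ and $\langle Q^e\rangle$ stay bounded. By \eqref{eq:balance},
$(1-\delta)\langle Y\rangle=\langle Q^e\rangle+\delta^l\langle Q^r\rangle-\delta\mu$.
So along some sequence $\delta\uparrow1$ we have $\langle Y\rangle\to m$, $\langle Q^r\rangle\to r$, and $\langle Q^e\rangle\to\mu-r$, with $r\in[0,\mu]$.

For $0\le k\le t$, let $H_{t,k}=D[t-k,t+l^e]$. Iterate \eqref{eq:balance} back to period $t-k$ and discard all orders placed after that period:
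\[
Y_t-H_{t,0}\ge Z_{t,k}-H_{t,k},\qquad\text{where}\quad Z_{t,k}=Y_{t-k}+\sum_{j=\max\{k,l\}}^{k+l-1}Q^r_{t-j}.
\]
The variable $Z_{t,k}$ is $\F_{t-k}$-measurable, and its sum has $\min\{k,l\}$ terms. The sequence $H_{t,0},\dots,H_{t,t}$ is distributed as $H_0,\dots,H_t$, so we can apply the rule $\tau$ to it. The event that the rule stops at $k$ depends only on $D_{t-k},\dots,D_{t+l^e}$ and is therefore independent of $Z_{t,k}$. These events are disjoint, so
\[
\E[(Y_t-H_{t,0})^+]\ge\sum_{k=0}^t\big(\P\{\tau=k\}\,\E[Z_{t,k}]-\E[H_k;\tau=k]\big).
\]
Take Abel means over $t$. A delay of $j$ periods multiplies an Abel mean by $\delta^j$. By dominated convergence, the Abel mean of the right-hand side thus tends along our sequence to
\[
\E[m+\min\{\tau,l\}\,r-H_\tau;\tau<\infty].
\]
Substitute this into \eqref{eq:G} and \eqref{eq:abel}, and use $\min\{\tau,l\}\,r\ge\tau r-(\tau-l)^+\mu$.
\end{proof}

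\begin{proposition}\label{prop:tbs}
For every $l\ge1$ and every $z>0$ with $\phi^*(z)<1$,
\[
\CTs-C^{u^*}\le\frac{(h+p)\mu\,e^{z[S^{e*}-(l^e+1)\varphi^*]}}{(1-\phi^*(z))^2}\,\phi^*(z)^{l^r+2}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:tbs}]
Take $u$, $m$, and $r$ as in Lemma~\ref{lem:policy}, and let $m^*=S^{e*}+V(\varphi^*)$. For $\lambda\in(0,1)$, put
\[
(m_\lambda,\varphi_\lambda)=(1-\lambda)(m^*,\varphi^*)+\lambda(m,r),\qquad S_\lambda=m_\lambda-V(\varphi_\lambda),\qquad\tau=\tau(S_\lambda,\varphi_\lambda),
\]
and note that $\varphi_\lambda\in[0,\mu)$. Optimality of $(S^{e*},\varphi^*)$, Lemma~\ref{lem:envelope}, and affinity of $L_\tau$ give
\[
\CTs\le\CT(S_\lambda,\varphi_\lambda)=(1-\lambda)L_\tau(m^*,\varphi^*)+\lambda L_\tau(m,r)\le(1-\lambda)\CTs+\lambda L_\tau(m,r).
\]
Hence $L_\tau(m,r)\ge\CTs$. Let $\phi_\lambda=\E[e^{z(\varphi_\lambda-D)}]$, which is below one for small $\lambda$. By Lemma~\ref{lem:policy} and \eqref{eq:chernoff},
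\[
\CTs-C^u\le(h+p)\mu\,e^{z[S_\lambda-(l^e+1)\varphi_\lambda]}\sum_{k>l}(k-l)\phi_\lambda^{\,l^e+1+k},
\]
and the sum equals $\phi_\lambda^{\,l^r+2}/(1-\phi_\lambda)^2$. Let $\lambda\downarrow0$, so that $S_\lambda\to S^{e*}$ by continuity of $V(\cdot)$, and take the infimum over $u$.
\end{proof}

\subsection{Asymptotic Optimality}

As in \citet{moradi}, we set aside the degenerate case $V(\varphi^*)=0$. Then $\phi^*$ attains its minimum at some $z^*\in(0,\infty)$. Their bound uses any $\vartheta^*\in(0,z^*/2]$ and the constants
\[
\gamma^*=\phi^*(\vartheta^*),\qquad\beta^*=\E\Big[\big((1-D/\varphi^*)^+\big)^2\Big].
\]
We write $b^*$ for $b$ at $\varphi=\varphi^*$, and note that $b^*\ge\beta^*$.

\begin{theorem}\label{thm:main}
For every $l\ge1$ and all $z_1,z_2>0$ with $\phi^*(z_1)<1$ and $\phi^*(z_2)<1$,
\begin{equation}\label{eq:main}
\CPs-C^{u^*}\le\frac{c^e+20\,l\max\{h,p\}}{z_1b^*}\,\phi^*(z_1)^{l+1}
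+\frac{(h+p)\mu\,e^{z_2[S^{e*}-(l^e+1)\varphi^*]}}{(1-\phi^*(z_2))^2}\,\phi^*(z_2)^{l^r+2}.
\end{equation}
In particular, for every $l\ge1$,
\begin{equation}\label{eq:original}
\begin{aligned}
\CPs-C^{u^*}\le{}&\frac{2(\gamma^*)^l}{\vartheta^*\sqrt{1-\gamma^*}}\left(\frac{c^e+2l\max\{h,p\}}{\beta^*}+\frac{\gamma^*\max\{h,p\}}{\sqrt{1-\gamma^*}}\right)\\
&+\frac{(h+p)\mu\,e^{\vartheta^*[S^{e*}-(l^e+1)\varphi^*]}}{(1-\gamma^*)^2}\,(\gamma^*)^{l^r+2}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:compare} and \eqref{eq:eps} at $(S^{e*},\varphi^*)$, and add Proposition~\ref{prop:tbs}. This gives \eqref{eq:main}.

For \eqref{eq:original}, take $z_1=2\vartheta^*$ and $z_2=\vartheta^*$. The last terms of the two bounds then coincide. We have $\phi^*(2\vartheta^*)\le\gamma^*$ because $\phi^*$ decreases on $[0,z^*]$, and $\gamma^*\sqrt{1-\gamma^*}\le2/\sqrt{27}<2/5$. Therefore
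\[
\frac{\phi^*(z_1)^{l+1}}{z_1b^*}\le\frac{(\gamma^*)^{l+1}}{2\vartheta^*\beta^*}\le\frac{(\gamma^*)^l}{5\vartheta^*\beta^*\sqrt{1-\gamma^*}} .
\]
It remains to note that $(c^e+20\,l\max\{h,p\})/5\le2(c^e+2l\max\{h,p\})$.
\end{proof}

With $z_1=z_2=z^*$ in \eqref{eq:main}, the gap is of order at most $l\,\phi^*(z^*)^l$. This rate is faster than the one in \eqref{eq:original}, since $\phi^*(z^*)<\gamma^*$ for every admissible $\vartheta^*$.

\section{Asymptotic Optimality in the High Service Regime}\label{sec:service}

We now fix $h$ and both lead times, assume $c^e<pl$, and replace $(p,c^e)$ by $(np,nc^e)$ with $n\to\infty$. In this regime \citet{moradi} include $S^e=-\infty$ among the PEIP policies. Such a policy never expedites and holds $\E[Y_{t+l}\mid\F_t]=Z_t-l\mu$ at a target, where $Z_t=Y_t+Q^r[t-l+1,t]$. It is thus an order-up-to policy for the regular supplier alone. With $X=\Db^{l^r+1}$, the best such policy has cost-rate $\CB(p)$, where
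\[
\CB(q)=\min_{y\in\R}\E\big[h(y-X)^++q(X-y)^+\big].
\]

\begin{lemma}\label{lem:service}
$\CB(c^e/l)\le C^{u^*}\le\CPs\le\CB(p)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:service}]
Only the first inequality remains to be shown. Under any policy, period $t+l^r$ ends with net inventory $I=J+Q^e[t+1,t+l]$, where $J=Z_t-D[t,t+l^r]$. Since $c^e/l\le p$,
\[
hJ^++\frac{c^e}{l}(-J)^+\le hI^++p(-I)^++\frac{c^e}{l}\,Q^e[t+1,t+l].
\]
The left-hand side has mean at least $\CB(c^e/l)$, because $Z_t$ is $\F_t$-measurable. Sum over $t=1,\dots,T$. Each expedited order is counted at most $l$ times, so $T\,\CB(c^e/l)\le\sum_{t=1}^{T+l^r}\E[C_t]$.
\end{proof}

\begin{assumption}\label{ass:tail}
Either $X$ is bounded, or $\E[X-y\mid X>y]/y\to0$ as $y\to\infty$.
\end{assumption}

\begin{theorem}\label{thm:service}
Under Assumption~\ref{ass:tail}, with costs $(np,nc^e)$, we have $\CPs/C^{u^*}\to1$ as $n\to\infty$. The same holds for any sequence of policies with cost-rates at most $\CB(np)$.
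\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:service}]
Put $q=nc^e/l$ and $\nu=pl/c^e>1$. By Lemma~\ref{lem:service}, it suffices to show that $\CB(\nu q)/\CB(q)\to1$. The minimum in $\CB(q)$ is attained at $y_q=\min\{y:\P\{X>y\}\le h/(q+h)\}$, which increases to $\operatorname{ess\,sup}X>\E[X]$. Let $\rho_q=\E[X-y_q\mid X>y_q]$, with $\rho_q=0$ if the condition has probability zero. Using the level $y_q$ at backlog cost $\nu q$ gives
\[
0\le\CB(\nu q)-\CB(q)\le(\nu-1)\,q\,\E[(X-y_q)^+]\le(\nu-1)h\rho_q .
\]
Moreover, $\CB(q)\ge h(y_q-\E[X])$. Finally, $\rho_q/(y_q-\E[X])\to0$. For unbounded $X$ this is Assumption~\ref{ass:tail}, and for bounded $X$ it follows from $\rho_q\le\operatorname{ess\,sup}X-y_q$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

We have proved Theorems~2--4 of \citet{moradi} by elementary arguments. Both halves of the long lead time proof write the inventory balance back to a random earlier period, chosen from the recent demands alone. For PEIP that period is where the backward random walk peaks. For an arbitrary policy it is where the walk first crosses a level. In both cases the error comes from the chance that this period lies more than $l$ periods back.

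The calculation in the proof of Theorem~\ref{thm:main} applies to any $\varphi$, so Theorem~\ref{thm:compare} also implies the cost comparison in Theorem~1 of \citet{moradi}. We have not reproved their result that the PEIP state converges to a unique invariant law, because the optimality theorems do not need it. For the limiting overshoot that this result provides, \eqref{eq:close} applied to bounded Lipschitz functions gives convergence in distribution to $M$ as $l\to\infty$.

\appendix
\section{Proof of Proposition~\ref{prop:attain}}

The inequality $\Oh_t\ge V$ holds by definition. For $1\le k\le l$, put $q_{t,k}=Q^r[t-k+1,t]+O_t\ind_{\{k=l\}}$. Unrolling \eqref{eq:lindley} over $l$ periods shows that $\Oh_{t+l}=g(q_{t,1},\dots,q_{t,l})$ for the non-decreasing function
\[
g(q_1,\dots,q_l)=\E\Big[\max_{1\le k\le l}(q_k-\Db^k)^+\Big].
\]
If $Q^r_{t+1}=0$, then $q_{t+1,k}\le q_{t,k}$ for every $k$, where for $k=l$ we use $O_{t+1}\le O_t+Q^r_{t+1-l}$. A zero order therefore cannot raise the projected overshoot, and a positive order sets it to $V$. So $\Oh_t>V$ is possible only on the $\F_{t-l}$-measurable event $\{Q^r[0,t-l]=0\}$, and on that event $O_t=(O_0-D[0,t-1])^+$. Consequently
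\[
0\le\E[O_t]-V\le\E\big[(O_0-D[0,t-1])^+\big],
\]
and the right-hand side tends to zero by bounded convergence.\qed

\end{document}
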